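# The Solver Complexity of Directed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed regression improves on ordinary least squares by consulting the decision problem during training. We determine how often it must do so when the objective is quadratic and unconstrained and is accessed only through a solver. With $K$ features and sufficiently small $\epsilon$, we prove that $\Theta(K+\sqrt{K/\epsilon})$ solver calls are necessary and sufficient to come within a factor $1+\epsilon$ of the least training regret with probability $2/3$. This is a worst case over objectives and data sets of all sizes. Given spectral bounds on the objective with ratio $\kappa\ge2$, the term $K$ becomes $\min\{K,\kappa^{1/4}\sqrt K\}$, up to a factor of $\log\kappa$. Algorithms that submit one sample at a time need $\Omega(K/\epsilon)$ calls. For $N$ centered Gaussian samples, with $N/K$ above a constant, $\Theta(K+\sqrt N)$ calls are necessary and sufficient to guarantee relative excess regret of order $K/N$ on new data.

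## 1 Introduction

Kao, Van Roy, and Yan [11] study regression models whose coefficients are shared across many response variables and whose forecasts feed a quadratic decision problem. Their algorithm, directed regression (DR), averages the coefficients of ordinary least squares (OLS) with those of empirical optimization (EO). They prove that such an average is optimal under a Bayesian model of missing features.

This improvement has a price. OLS never solves the decision problem, whereas a direct implementation of EO solves it once for each feature of each sample. When the decision problem is large, these solves can dominate the cost of training. In this paper, we ask how far their number can be reduced.

We treat the solver as a black box that maps a forecast to an optimal decision, and we count calls to it. Once its mixing weight is fixed, DR is exactly as hard to compute as EO. We prove that, for small $\epsilon$, any algorithm that comes within a factor $1+\epsilon$ of the training regret of EO needs order $K+\sqrt{K/\epsilon}$ calls in the worst case.

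We also propose an algorithm, *pooled regression* (PR), that matches this bound up to a constant factor. Its guarantee does not depend on the number of samples, the number of responses, or the conditioning of the objective. For objectives with known spectral bounds, we prove finer upper and lower bounds that agree up to a logarithm of the condition number. They grow only as its fourth root.

PR submits random linear combinations of samples to the solver. Submitting samples one at a time provably raises the cost to at least order $K/\epsilon$. For Gaussian data, pooling allows $N$ samples to deliver the usual $K/N$ rate with order $K+\sqrt N$ calls, and no algorithm can guarantee that rate with fewer.

## 2 Linear Regression with a Black-Box Solver

We adopt the setting of [11]. Each of $N$ samples consists of feature vectors $x_1^{(n)},\ldots,x_K^{(n)}\in\Re^M$ and a response $y^{(n)}\in\Re^M$. We arrange these as the columns of $X_1,\ldots,X_K,Y\in\Re^{M\times N}$ and write $X(r)=\sum_k r_kX_k$. A decision $u\in\Re^L$ has loss
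$$\ell(u,y)=u^\top G_1u+u^\top G_2y,$$
where $G_1$ is symmetric positive definite. The best decision under a forecast $v$ is $u(v)=-\frac12G_1^{-1}G_2v$. Its regret is
$$\ell(u(v),y)-\ell(u(y),y)=(y-v)^\top W(y-v),\qquad W=\tfrac14G_2^\top G_1^{-1}G_2 .$$

Let $\langle A,B\rangle_W=\operatorname{tr}(A^\top WB)$ and $H_{kl}=\langle X_k,X_l\rangle_W$. As in [11], we assume $H$ is invertible. The training regret is
$$f(r)=\|Y-X(r)\|_W^2=f^*+\|r-r^{\rm EO}\|_H^2,$$
where $r^{\rm EO}$ is its minimizer and $f^*$ its minimum. We call $r$ *$\epsilon$-optimal* if $f(r)\le(1+\epsilon)f^*$.

An algorithm knows the data and $G_2$. It learns about $G_1$ only through *calls*, each of which submits a vector $v\in\Re^M$ and receives $u(v)$. A call reveals $Wv=-\frac12G_2^\top u(v)$. Other arithmetic is exact and is not counted.

**Example 1.** *A producer sells electricity in $M$ markets at uncertain prices $y$. Delivering quantities $u$ costs $u^\top G_1u$, where $G_1$ summarizes losses throughout a transmission network, so $\ell(u,y)=u^\top G_1u-u^\top y$. The network is encoded in a planning program that takes minutes to turn a price forecast into a delivery plan. An analyst with years of price records can afford to run this program only a limited number of times.*

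We say that an objective is in *class $\kappa$* if $\kappa^{-1}I\preceq W\preceq I$. Class $\infty$ contains all objectives. Let $q(K,\kappa,\epsilon)$ be the smallest budget of calls with which some randomized, adaptive algorithm returns an $\epsilon$-optimal vector with probability at least $2/3$. It must do so for all $L,M,N$, all data sets with $K$ features, and all objectives in class $\kappa$.

The same quantity governs DR. Fix $\lambda\in(0,1]$ and let $r^{\rm DR}=(1-\lambda)r^{\rm OLS}+\lambda r^{\rm EO}$. The map $r\mapsto(1-\lambda)r^{\rm OLS}+\lambda r$ and its inverse require no calls. Hence $q(K,\kappa,\epsilon)$ is also the number of calls needed to find $r$ with
$$\|r-r^{\rm DR}\|_H^2\le\epsilon\lambda^2f^*.$$
In the Bayesian model of [11], with the ideal $\lambda$, the left side is $N$ times the excess posterior expected loss of $r$.

There are three simple ways to compute the coefficients. We can recover $W$ with $M$ calls, or form the normal equations of EO with $NK$ calls. We can also first compress the data to $O(K/\epsilon)$ random combinations of samples, as in sketched regression [19], and then use $O(K^2/\epsilon)$ calls. Our interest is in problems where all three are expensive.

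## 3 Algorithms

If $f^*=0$, then $r^{\rm EO}$ solves $G_2X(r)=G_2Y$ and no calls are needed. We therefore assume $f^*>0$. Below, each vector $g$ or $h_i$ is a fresh draw from $\mathcal N(0,I_N)$, and logarithms are in base two.

PR uses two basic operations. For $D\in\Re^{M\times N}$, four calls produce the norm estimate
$$\hat n(D)^2=\frac14\sum_{i=1}^4\|Dh_i\|_W^2 .$$
If the columns of a matrix $B$ have already been submitted, then the projection
$$P_B=B(B^\top WB)^\dagger B^\top W$$
and the product $WP_B$ are available without further calls. Here $\dagger$ denotes the pseudoinverse, and $P_B=0$ if $B$ is empty.

Let $\beta(D)\in\Re^K$ have entries $\langle X_k,D\rangle_W$, so that $\beta(Y-X(r))=H(r^{\rm EO}-r)$. Given a tolerance $\eta>0$ and a stored matrix $B$, we compute an estimate $\hat\beta(D)$ as follows:

1. Let $m=1+\lfloor\hat n(D)/\eta\rfloor$. Do not store these four calls.
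2. Repeat $m$ times: draw $g$, submit $Dg$, record the vector with entries
$$\langle X_k,P_BD\rangle_W+\langle X_kg,(I-P_B)Dg\rangle_W,$$
and then append $Dg$ to $B$.
3. Return the average of the recorded vectors, and keep $B$ for the next estimate.

Call a pair $(S,r_0)$ an *$\alpha$-start* if $S/\alpha\preceq H\preceq S$ and $f(r_0)\le\alpha f^*$. Given such a pair, let $T=\lceil5\sqrt\alpha\rceil$. A *round* from a point $r$ with tolerance $\eta$ proceeds as follows:

1. Empty $B$. Let $z_0=r$ and $b_0=v_0=\hat\beta(Y-X(r))$.
2. For $t=0,\ldots,T-2$, let
$$\Delta_t=\tfrac12S^{-1}(b_t+v_t),\qquad z_{t+1}=z_t+\Delta_t,$$
$$b_{t+1}=b_t+\hat\beta(-X(\Delta_t)),\qquad v_{t+1}=v_t+b_{t+1}.$$
3. Return $\bar z=\frac1T\sum_{t=0}^{T-1}z_t$.

Let $\epsilon_j=\alpha2^{-j}$ and $\theta_j=\min\{1,\epsilon_j\}$. PR obtains $r_{j+1}$ by running a round from $r_j$ with tolerance
$$\eta_j=\hat n(Y-X(r_j))\sqrt{\theta_j/(216K)}. \tag{1}$$
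It returns the first $r_j$ for which $\epsilon_j\le\epsilon/10$. It aborts if it exhausts the budget of Theorem 2 or if $S$ is singular.

It remains to supply a start. If $\kappa^{1/4}\sqrt K\log\kappa\le K$, PR takes $\alpha=\kappa$, $r_0=r^{\rm OLS}$, and $S_{kl}=\operatorname{tr}(X_k^\top X_l)$. Otherwise, it sets $d=K+1$, $X_d=Y$, and $\alpha=181d^{3/2}$, and does the following:

1. Draw $g_0,g_1,g_2$ and submit all $3d$ vectors $X_kg_j$. Let $P$ be the projection for all of them and $P_0$ the projection for those with $j=0$.
2. Form the $d\times d$ matrix
$$\bar S_{kl}=\langle X_k,PX_l\rangle_W+10d\sum_{j=1}^2\langle X_kg_j,(I-P_0)X_lg_j\rangle_W. \tag{2}$$
3. Let $S$ be the leading $K\times K$ block of $\bar S$, and let $r_0$ minimize $(-r,1)^\top\bar S(-r,1)$.

Several ingredients of PR are familiar. Treating a known subspace exactly and sampling the remainder is the idea behind Hutch++ [13], Nyström++ [18], and their extension to partial traces [3]. Our trace potential resembles that of randomly pivoted Cholesky [4]. Estimating successive differences follows [7, 17], and the iteration is a form of Nesterov's method [16]. The main new steps are a variance bound shared by an entire adaptive sequence of estimates (Lemma 1) and a start whose quality does not depend on $W$ (Lemma 3).

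Work on decision-focused learning has reduced solver calls through caching [15] and learned losses [20], and has compared least squares with empirical optimization statistically [12]. We know of no earlier matching bounds on the calls needed in the setting of [11]. The closest results concern matrix-vector queries. Amsel et al. [1] approximate an unknown matrix from a $K$-dimensional linear family using about $\sqrt K$ products. Their error is measured in a known norm, whereas here the unknown matrix defines the norm. Lower bounds for a single linear system appear in [2, 6], and our proof of Theorem 1 builds on the conditioning method of [2, 21].

## 4 Theoretical Analysis

We first describe three families of hard problems. We then state the lower bounds they yield, together with guarantees for PR.

### 4.1 Models

In each model the data are fixed and the objective is random. We take $G_2=-2I$ and $G_1=W^{-1}$, so that a call returns exactly $Wv$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

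**Model A** makes high accuracy expensive. Its parameter is a power of two $m$ with $m^2\ge K$.

1. Choose orthogonal matrices $O_1,\ldots,O_K\in\Re^{m\times m}$ with $\operatorname{tr}(O_k^\top O_l)=0$ for $k\ne l$. Distinct Kronecker products of $\log m$ factors from the following list have this property:
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
2. Sample a standard Gaussian $Z\in\Re^{m\times m}$. With $\gamma=1/(9\sqrt m)$, let
$$X_k=\begin{bmatrix}O_k\\0\end{bmatrix},\qquad Y=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad W=\frac34\begin{bmatrix}I&\gamma Z\\\gamma Z^\top&I\end{bmatrix}.$$

**Model B** makes poor conditioning expensive. Its parameters are integers $a\ge2$ and $b\ge1$.

1. Let $M=ab$ and $N=b$, and let $Y$ consist of the last $b$ columns of $I_M$.
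2. Take one feature for each position in the top $(M-b)\times b$ block, equal to one there and zero elsewhere.
3. Let $p=M+4b$. Sample a standard Gaussian $Z\in\Re^{p\times M}$ and let $W=Z^\top Z/(9p)$.

**Model C** penalizes algorithms that do not pool samples. Its parameter is an integer $m$.

1. Let $N=Km$ and $M=2N$, and split the samples into $K$ groups of size $m$.
2. Let $y^{(n)}=e_{2n}$. Let $x_k^{(n)}=e_{2n-1}$ if sample $n$ is in group $k$, and $x_k^{(n)}=0$ otherwise.
3. Sample independent uniform signs $s_n$. Let $W$ be block diagonal with $n$th block $\frac14\begin{bmatrix}3&s_n\\s_n&3\end{bmatrix}$.

### 4.2 Optimal Numbers of Calls

Throughout, $\epsilon_0,c_1,\ldots,c_4$ are positive absolute constants, which we have not tried to optimize. Models A and B limit what any algorithm can achieve.

**Theorem 1.** *For all $K\ge1$, $\kappa\in[2,\infty]$, and $\epsilon\in(0,\epsilon_0]$,*
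$$q(K,\kappa,\epsilon)\ge c_1\left(\sqrt{K/\epsilon}+\min\{K,\ \kappa^{1/4}\sqrt K\}\right).$$

PR meets this limit except for a logarithm in one term.

**Theorem 2.** *For all $K\ge1$, $\kappa\in[2,\infty]$, $\epsilon\in(0,1]$, and objectives in class $\kappa$, PR returns an $\epsilon$-optimal vector with probability at least $0.7$ using at most*
$$c_2\left(\sqrt{K/\epsilon}+\min\{K,\ \kappa^{1/4}\sqrt K\log\kappa\}\right)$$
*calls.*

At both ends of the range of $\kappa$ the logarithm disappears. For $\epsilon\le\epsilon_0$,
$$q(K,2,\epsilon)=\Theta\big(\sqrt{K/\epsilon}\big),\qquad q(K,\infty,\epsilon)=\Theta\big(K+\sqrt{K/\epsilon}\big).$$

Call an algorithm *samplewise* if every vector it submits lies in the span of $x_1^{(n)},\ldots,x_K^{(n)},y^{(n)}$ for a single $n$, which may be chosen adaptively. This covers forming the normal equations directly, differentiating the decision loss sample by sample as in [8], and submitting combinations of a forecast and its response as in [9].

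**Theorem 3.** *For all $K\ge1$ and $\epsilon\in(0,\epsilon_0]$, a samplewise algorithm that is $\epsilon$-optimal with probability at least $2/3$ on all data sets and all objectives in class $2$ needs a budget of at least $c_3K/\epsilon$ calls.*

Our last result concerns new data. Suppose the samples are independent draws from an unknown centered, jointly Gaussian distribution, as in the experiments of [11]. Let $\bar f(r)$ be the expected regret on a fresh sample. Assume it has a unique minimizer, and let $\bar f^*$ be its minimum.

**Theorem 4.** *(a) If $N\ge c_4K$, then for every such distribution and every objective, PR with $\epsilon=K/N$ makes $O(K+\sqrt N)$ calls and, with probability at least $2/3$, returns $r$ with*
$$\bar f(r)\le(1+c_4K/N)\bar f^*.$$

*(b) For every $N$, an algorithm that attains $\bar f(r)\le(1+\epsilon)\bar f^*$ with probability at least $2/3$ for all such distributions and all objectives in class $\kappa$ needs a budget of at least $q(K,\kappa,\epsilon)$ calls. In particular, if $c_4K/N\le\epsilon_0$, the guarantee in (a) requires $\Omega(K+\sqrt N)$ calls.*

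The rate $K/N$ is the classical one for Gaussian regression with a single response. On particular distributions EO can do better, and matching it there calls for a smaller $\epsilon$.

### 4.3 Interpretation

A pooled call provides a random estimate of a gradient, and it also enlarges the subspace on which $W$ is known. The proof of Theorem 2 shows that a call can have high relative variance only if it is expected to reveal much about the features. The total amount to be revealed is $K$. Over $q$ calls, the average relative variance is therefore of order $K/q$. Averaging the calls reduces it to order $K/q^2$, which equals $\epsilon$ when $q=\sqrt{K/\epsilon}$.

The fourth root arises because all $T\approx\sqrt\kappa$ steps of a round share one subspace. Each step uses a number of calls proportional to its length. The squared lengths have a bounded sum, so the lengths sum to at most order $\sqrt T$. Model B shows that this exponent cannot be lowered.

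Model A shows that, in the worst case, the benefit of DR accrues only gradually. There $r^{\rm OLS}=0$, and the proof shows that $q$ calls remove at most a fraction $2q/m$ of the mean squared distance from $r^{\rm OLS}$ to $r^{\rm DR}$. Removing a fixed share of that distance costs as many calls, up to a constant factor, as learning all of $W$.

## 5 Extensions

Our bounds leave a gap of at most order $\log\kappa$ for intermediate condition numbers. It would be interesting to close it, and to learn how many of the calls can be made in parallel. We have also counted only calls, and have not studied PR numerically or in finite precision.

The lower bounds apply to algorithms that reach $G_1$ through the solver. If $G_1$ is available explicitly and has special structure, other methods may be cheaper. The upper bound uses the linearity of $u(v)$, which fails when decisions face inequality constraints. Whether pooling can still help in that case is an open question.

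## Appendix

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. We use the following facts about a standard Gaussian $Z\in\Re^{p\times n}$ with $n\le p$.

**(F1)** Suppose a deterministic procedure adaptively observes products $Zv$ and $Z^\top u$. Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the $u$'s and of the $v$'s. Given the observations, $Z-\Pi_1Z\Pi_2$ is known, and $\Pi_1Z\Pi_2$ is distributed as $\Pi_1Z'\Pi_2$ for an independent copy $Z'$. This follows by induction, since orthogonal components of a standard Gaussian vector are independent; see also [2, 21].

**(F2)** $\|Z\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$ [5].

**(F3)** If $h=p-n\ge4$, then $\mathrm E\|(Z^\top Z)^{-1}\|\le15p/h^2$. For $n=1$ this is immediate from (F4). Otherwise, integrate the bound $\Pr(\|Z^\dagger\|\ge te\sqrt p/(h+1))\le t^{-h}$, valid for $t\ge1$ [10, Proposition 10.4].

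**(F4)** The Wishart matrix $Z^\top Z$, which has $p$ degrees of freedom, satisfies $\mathrm E(Z^\top Z)^{-1}=I/(p-n-1)$ when $p>n+1$. The Schur complement of its leading $j\times j$ block is Wishart with $p-j$ degrees of freedom [14].

In each lower bound, we cut the algorithm off at its budget even when the sampled $W$ is outside the promised class. By averaging, we may fix its internal randomness without lowering its probability of success under the model.

*Proof of Theorem 1.* We treat the two terms separately, with $\epsilon_0=10^{-9}$.

**The first term.** Use Model A, with $m$ the largest power of two not exceeding $\frac1{50}\sqrt{K/\epsilon}$. Then $m^2\ge K$ and $m\ge16$. By (F2), $W$ is in class $2$ with probability at least $0.999$. A valid algorithm thus succeeds with probability above $1/2$.

Let $\zeta_k=\operatorname{tr}(O_k^\top Z)/\sqrt m$. Expanding $f$ gives
$$r^{\rm EO}=\frac{\zeta}{9m},\qquad f(r)-f^*=\tfrac34m\|r-r^{\rm EO}\|^2,\qquad f^*\le f(0)=\tfrac34m .$$
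Success therefore implies $\|9mr-\zeta\|^2\le\delta$, where $\delta=81m^2\epsilon$.

Suppose the algorithm makes $q\le m/4$ calls. Each is answered by one product with $Z$ and one with $Z^\top$. By (F1), $\zeta$ is conditionally Gaussian given these products. Since each $O_k$ is orthogonal, the conditional covariance $\Xi$ satisfies
$$\operatorname{tr}\Xi=\frac1m\sum_k\|\Pi_1O_k\Pi_2\|_F^2\ge K\left(1-\frac{2q}m\right)\ge\frac K2 .$$
A Gaussian vector $\xi$ with covariance $\Xi$ and any mean obeys
$$\Pr(\|\xi\|^2\le\delta)\le e\,\mathrm Ee^{-\|\xi\|^2/\delta}\le e\det(I+2\Xi/\delta)^{-1/2}\le e\,(2\operatorname{tr}\Xi/\delta)^{-1/2}.$$
The probability of success is thus at most $9em\sqrt{\epsilon/K}\le9e/50<1/2$, a contradiction. Hence
$$q(K,\kappa,\epsilon)\ge\tfrac1{400}\sqrt{K/\epsilon}. \tag{3}$$

**The second term.** Let $a=\lfloor\min\{K,\sqrt{\kappa/1620}\}\rfloor$. If $a<16000$, then $\min\{K,\kappa^{1/4}\sqrt K\}=O(\sqrt K)$ and (3) suffices. Otherwise use Model B with $b=\lfloor\sqrt{K/a}\rfloor$.

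The model has at most $ab^2\le K$ features. To reach exactly $K$, give each extra feature its own extra sample, on which it equals $e_1$ while the response and all other features vanish. Set it to zero on the other samples. This leaves $f^*$ unchanged, and discarding the extra coefficients can only lower $f$. We may therefore ignore them.

Let $\Omega=Z^\top Z$, and note that $p\le3M$. By (F2), (F3), and Markov's inequality, with probability at least $0.9$ we have $\|\Omega\|\le9p$ and $\|\Omega^{-1}\|\le20p/b^2$. In that event $I/(1620a^2)\preceq W\preceq I$. A valid algorithm therefore attains $f(r)\le2f^*$ with probability at least $0.6$.

Rescale $f$ so that $f(r)=\operatorname{tr}(R^\top\Omega R)$, where $R=Y-X(r)$ ranges over all matrices with $Y^\top R=I_b$. Then $f^*$ is the trace of the Schur complement $(Y^\top\Omega^{-1}Y)^{-1}$. This is a $b\times b$ Wishart matrix with $5b$ degrees of freedom, so
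$$\mathrm Ef^*=5b^2,\qquad\mathrm E\|Y^\top\Omega^{-1}Y\|\le5/b. \tag{4}$$

Have the algorithm also submit the $b$ columns of its final $R$, for a total of $t=q+b$ calls. We claim that $t\ge M/8000$, and may assume $t\le M/2$. By orthogonalizing and replacing redundant calls, we may take the submitted vectors $v_1,\ldots,v_t$ to be orthonormal.

Let $\mathcal F_i$ be generated by $Zv_j$ and $Z^\top Zv_j$ for $j\le i$. Let $V_i=[v_1\cdots v_i]$, and let $V_i^\perp$ be an $\mathcal F_i$-measurable orthonormal basis of its complement. Define
$$F_i=V_i(V_i^\top\Omega V_i)^{-1}V_i^\top,\qquad U_i=(I-F_i\Omega)V_i^\perp,\qquad\Omega_i=U_i^\top\Omega U_i,$$
with $F_0=0$. Both $F_i$ and $U_i$ are $\mathcal F_i$-measurable. The basis $[V_i\ U_i]$ makes $\Omega$ block diagonal, so
$$\Omega^{-1}=F_i+U_i\Omega_i^{-1}U_i^\top .$$

In the notation of (F1), $ZU_i=\Pi_1ZV_i^\perp$. Given $\mathcal F_i$, the matrix $\Omega_i$ is thus Wishart of size $M-i$ with $p-i$ degrees of freedom. By (F4), $\mathrm E[\Omega_i^{-1}|\mathcal F_i]=I/(4b-1)$. It follows that
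$$Y^\top U_iU_i^\top Y\preceq4b\,\mathrm E[Y^\top\Omega^{-1}Y\,|\,\mathcal F_i].$$
Jensen's inequality and (4) now give $\mathrm E\|Y^\top U_i\|^2\le20$.

Write $v_{i+1}=V_i^\perp w$, where $w$ is an $\mathcal F_i$-measurable unit vector. Then
$$F_{i+1}-F_i=\frac{U_iww^\top U_i^\top}{w^\top\Omega_iw}.$$
Given $\mathcal F_i$, the denominator is $\chi^2_{p-i}$, whose reciprocal has mean $1/(p-i-2)\le2/M$. Summing over $i$ yields
$$\mathrm E\operatorname{tr}(Y^\top F_tY)\le40t/M. \tag{5}$$

The columns of $R$ lie in the span of $V_t$, so $R=F_t\Omega R$. Since $F_t\Omega F_t=F_t$, the Cauchy–Schwarz inequality gives
$$b^2=\big(\operatorname{tr}(Y^\top F_t\Omega R)\big)^2\le\operatorname{tr}(Y^\top F_tY)\,f(r).$$
If $f(r)\le2f^*$, then either $f^*>50b^2$ or $\operatorname{tr}(Y^\top F_tY)\ge1/100$. By (4), (5), and Markov's inequality, $0.6\le0.1+4000t/M$. This proves the claim.

Since $a\ge16000$, we conclude that $q\ge ab/16000\ge\sqrt{aK}/32000$. This is at least a constant times $\min\{K,\kappa^{1/4}\sqrt K\}$, and combining it with (3) proves the theorem. $\square$

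The proof of Theorem 2 uses three lemmas. For $g\sim\mathcal N(0,I)$, recall that $\operatorname{Var}(g^\top Ag)\le2\|A\|_F^2$ for every square $A$. For positive semidefinite $A$ and $A'$, we also have $\mathrm E[(g^\top Ag)(g^\top A'g)]\le3\operatorname{tr}A\operatorname{tr}A'$.

If $\|D\|_W>0$, then $\hat n(D)^2/\|D\|_W^2$ is a convex combination of $\chi_4^2/4$ variables. Convexity of $1/x$ gives
$$\mathrm E\,\hat n(D)^2=\|D\|_W^2,\qquad\mathrm E\,\hat n(D)^{-2}\le2\|D\|_W^{-2}. \tag{6}$$

**Lemma 1.** *Suppose $\hat\beta$ is applied with tolerance $\eta$ to adaptively chosen matrices $D_0,\ldots,D_{T-1}$, keeping $B$ throughout. Let $\xi_t=H^{-1/2}(\hat\beta(D_t)-\beta(D_t))$. Given the past, $\xi_t$ has mean zero and the $t$th estimate uses at most $5+\|D_t\|_W/\eta$ calls in expectation. Moreover,*
$$\sum_t\mathrm E\|\xi_t\|^2\le12K\eta^2 .$$

*Proof.* The count of calls follows from (6). Let $V_k=\sum_l(H^{-1/2})_{kl}W^{1/2}X_l$. These matrices are orthonormal in the Frobenius inner product, so $\Sigma=\sum_kV_kV_k^\top$ has trace $K$. Let $\Pi$ be the orthogonal projection onto the range of $W^{1/2}B$, so that $W^{1/2}P_B=\Pi W^{1/2}$. The potential $\operatorname{tr}(\Pi\Sigma)$ never decreases and stays in $[0,K]$.

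Consider one repetition of step 2 for a matrix $D$, conditioned on everything before it. Let $R=(I-\Pi)W^{1/2}D$, $w=Rg$, and $\mu=\mathrm E\,w^\top\Sigma w$. After multiplication by $H^{-1/2}$, the error of the recorded vector has entries
$$g^\top V_k^\top Rg-\operatorname{tr}(V_k^\top R).$$
It has mean zero and expected squared norm at most $2\sum_k\|V_k^\top R\|_F^2=2\mu$.

Appending $Dg$ raises the potential by $\tau=w^\top\Sigma w/\|w\|^2$, with $\tau=0$ if $w=0$. By Cauchy–Schwarz,
$$\mu^2\le\mathrm E\tau\cdot\mathrm E\big[(w^\top\Sigma w)\|w\|^2\big]\le\mathrm E\tau\cdot3\mu\|D\|_W^2 .$$
The expected squared error is therefore at most $6\|D\|_W^2\,\mathrm E\tau$.

Now condition on everything before the $t$th estimate. If $\|D_t\|_W=0$, then $\xi_t=0$, so assume otherwise. Let $\psi(j)$ be the expected rise in potential over $j$ repetitions. The repetitions are independent of $m$, because the calls that determine $m$ are not stored. Their errors are martingale differences. Hence $\xi_t$ has mean zero and
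$$\mathrm E\|\xi_t\|^2\le6\|D_t\|_W^2\,\mathrm E\frac{\psi(m)}{m^2}\le6\|D_t\|_W^2\,\mathrm E\psi(m)\,\mathrm Em^{-2}\le12\eta^2\,\mathrm E\psi(m).$$
The second inequality holds because $\psi(m)$ is nondecreasing in $m$ while $m^{-2}$ is decreasing. The third uses $m\ge\hat n(D_t)/\eta$ and (6). Summing over $t$ completes the proof, since the total rise in potential is at most $K$. $\square$

**Lemma 2.** *Suppose $S/\alpha\preceq H\preceq S$, and let $\delta=f(r)-f^*$. A round from $r$ with tolerance $\eta$ satisfies*
$$\mathrm Ef(\bar z)-f^*\le\delta/4+27K\eta^2 .$$
*Its expected number of calls is at most $5T+6\sqrt{TK}+\big(\sqrt{f(r)}+\sqrt{3T\delta}\big)/\eta$.*

*Proof.* Let $A=\frac12H^{1/2}S^{-1}H^{1/2}$, whose eigenvalues lie in $[\frac1{2\alpha},\frac12]$. Put $\rho_t=H^{-1/2}b_t$, $s_t=H^{-1/2}v_t$, and $w_t=\rho_t+s_t$. Then $H^{1/2}\Delta_t=Aw_t$ and
$$\rho_t=H^{1/2}(r^{\rm EO}-z_t)+\sum_{i\le t}\xi_i. \tag{7}$$
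The updates become
$$\rho_{t+1}=\rho_t-Aw_t+\xi_{t+1},\qquad s_{t+1}=w_t-Aw_t+\xi_{t+1}.$$

Let $\Phi_t=\|\rho_t\|^2+s_t^\top As_t$. Expanding the squares gives
$$\begin{aligned}\|\rho_t-Aw_t\|^2+(w_t-Aw_t)^\top A(w_t-Aw_t)&=\Phi_t-\rho_t^\top A\rho_t-\|Aw_t\|^2+w_t^\top A^3w_t\\&\le\Phi_t-\tfrac12\|\Delta_t\|_H^2 .\end{aligned}$$
Since $\xi_{t+1}$ has conditional mean zero, it adds at most $\frac32\mathrm E\|\xi_{t+1}\|^2$ to $\mathrm E\Phi_{t+1}$. Also, $\mathrm E\Phi_0\le\frac32(\delta+\mathrm E\|\xi_0\|^2)$. With $\sigma^2=12K\eta^2$, Lemma 1 yields
$$\mathrm E\Phi_{T-1}+\frac12\sum_t\mathrm E\|\Delta_t\|_H^2\le\frac32(\delta+\sigma^2). \tag{8}$$

Averaging (7) over $t$ gives
$$H^{1/2}(r^{\rm EO}-\bar z)=\frac{s_{T-1}}T-\sum_{i=0}^{T-1}\left(1-\frac iT\right)\xi_i .$$
Since $\|s_{T-1}\|^2\le2\alpha\Phi_{T-1}$ and $T^2\ge25\alpha$,
$$\mathrm Ef(\bar z)-f^*\le\frac{6\alpha}{T^2}(\delta+\sigma^2)+2\sigma^2\le\frac\delta4+\frac94\sigma^2,$$
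which is the first claim.

By Lemma 1, the expected number of calls is at most $5T+\big(\sqrt{f(r)}+\sum_t\mathrm E\|\Delta_t\|_H\big)/\eta$. By (8) and Cauchy–Schwarz, the sum is at most $\sqrt{3T(\delta+\sigma^2)}\le\sqrt{3T\delta}+6\eta\sqrt{TK}$. $\square$

**Lemma 3.** *For every objective, the construction based on (2) yields a $181d^{3/2}$-start with probability at least $0.9$.*

*Proof.* Let $\bar H$ be the Gram matrix of $X_1,\ldots,X_d$ under $\langle\cdot,\cdot\rangle_W$. It is positive definite because $H$ is invertible and $f^*>0$. Since $f(r)=(-r,1)^\top\bar H(-r,1)$, it suffices to show that $\bar H\preceq\bar S\preceq181d^{3/2}\bar H$.

An invertible linear recombination of $X_1,\ldots,X_d$ transforms $\bar H$ and $\bar S$ by the same congruence. We may therefore assume that $\bar H=I$, so the matrices $V_k=W^{1/2}X_k$ are orthonormal.

Write $V[g]=[V_1g\ \cdots\ V_dg]$ and $\Sigma=\sum_kV_kV_k^\top$. Let $\Pi_0$ project onto the range of $V[g_0]$, and let $\Pi$ project onto the sum of the ranges of $V[g_0],V[g_1],V[g_2]$. Set $U[g]=(I-\Pi_0)V[g]$. Then $\bar S=F+10d\,J$, where
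$$F_{kl}=\operatorname{tr}(V_k^\top\Pi V_l),\qquad J=\sum_{j=1}^2U[g_j]^\top U[g_j],\qquad0\preceq F\preceq I .$$

**Upper bound.** For a matrix $Z=\sum_n\omega_nZ_n$ with independent $\mathcal N(0,1)$ coefficients $\omega_n$, Wick's formula gives
$$\begin{aligned}\mathrm E\|Z^\top Z\|_F^2&=\|\mathrm EZZ^\top\|_F^2+\|\mathrm EZ^\top Z\|_F^2+\sum_{n,n'}\operatorname{tr}\big((Z_{n'}Z_n^\top)^2\big)\\&\le\|\mathrm EZZ^\top\|_F^2+2\|\mathrm EZ^\top Z\|_F^2 .\end{aligned} \tag{9}$$
The inequality uses $\operatorname{tr}(A^2)\le\|A\|_F^2$.

For $Z=V[g_0]$, we have $\mathrm EZZ^\top=\Sigma$ and $\mathrm EZ^\top Z=I_d$, so (9) gives $\mathrm E\|ZZ^\top-\Sigma\|_F^2\le2d$. Since $(I-\Pi_0)Z=0$,
$$\mathrm E\|(I-\Pi_0)\Sigma(I-\Pi_0)\|_F^2\le2d .$$

Now apply (9) to $Z=U[g_j]$ for $j=1,2$, conditioned on $g_0$. Here $\mathrm EZZ^\top=(I-\Pi_0)\Sigma(I-\Pi_0)$ and $\mathrm EZ^\top Z\preceq I_d$. Averaging over $g_0$ gives $\mathrm E\|Z^\top Z\|_F^2\le4d$, and so $\mathrm E\|J\|_F^2\le16d$. With probability at least $0.95$, we have $\|J\|\le18\sqrt d$ and hence $\bar S\preceq181d^{3/2}I$.

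**Lower bound.** Condition on $g_0$ and form the complex Gaussian vector $z=(g_1+\mathrm ig_2)/\sqrt2$. Let $U_n=U[e_n]$ and $Z=\sum_nz_nU_n$. For $\mu>0$, define
$$\Gamma=(Z^*Z+\mu I)^{-1},\qquad Q=Z\Gamma Z^* .$$
Then $\operatorname{tr}Q\le d$. Also $0\preceq Q\preceq\Pi$, because $Q\preceq I$ and $\Pi Z=Z$.

Complex Gaussian integration by parts states that $\mathrm E[z_n\varphi]=\mathrm E[\partial\varphi/\partial\bar z_n]$. We apply it to $\varphi=\operatorname{tr}(U_n\Gamma Z^*)$, which is smooth and bounded with bounded derivatives. Using $\partial Z^*/\partial\bar z_n=U_n^\top$ and $\partial\Gamma/\partial\bar z_n=-\Gamma U_n^\top Z\Gamma$, we obtain
$$d\ge\mathrm E\operatorname{tr}Q=\mathrm E\sum_n\operatorname{tr}\big(\Gamma U_n^\top(I-Q)U_n\big)\ge\mathrm E\operatorname{tr}\big(\Gamma(I-F)\big).$$
The last step uses $\sum_nU_n^\top(I-\Pi)U_n=I-F$.

The final trace is nondecreasing as $\mu\downarrow0$. By monotone convergence and Markov's inequality, with probability at least $0.95$ it is at most $20d$ for all $\mu>0$. In that event $I-F\preceq20d\,Z^*Z$. The real part of $Z^*Z$ is $J/2$, so testing against real vectors gives $I\preceq F+10d\,J=\bar S$. $\square$

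*Proof of Theorem 2.* Suppose first that we have an $\alpha$-start with $2\le\alpha\le512K^2$. Let $\delta_j=f(r_j)-f^*$. We claim that $\mathrm E\delta_j\le\epsilon_jf^*$. This holds for $j=0$. If it holds for $j$, then Lemma 2, (1), and (6) give
$$\mathrm E\delta_{j+1}\le\frac{\epsilon_j}4f^*+\frac{\theta_j(1+\epsilon_j)}8f^*\le\frac{\epsilon_j}2f^* .$$

The claim and $\delta_j\le f(r_j)$ imply $\mathrm E[\delta_j/f(r_j)]\le\theta_j$. By (6),
$$\mathrm E[\eta_j^{-1}\,|\,r_j]\le\sqrt{432K/(\theta_jf(r_j))}.$$
Lemma 2 and Jensen's inequality then bound the expected cost of round $j$ by $O(T+\sqrt{TK}+\sqrt{K/\theta_j})$.

Here $T=O(K)$, so $T+\sqrt{TK}=O(\alpha^{1/4}\sqrt K)$. Summing over the $\lceil\log(10\alpha/\epsilon)\rceil$ rounds gives an expected cost of
$$O\big(\alpha^{1/4}\sqrt K\log(\alpha/\epsilon)+\sqrt{K/\epsilon}\big)=O\big(\alpha^{1/4}\sqrt K\log\alpha+\sqrt{K/\epsilon}\big). \tag{10}$$
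The last step uses $a\log x\le a\log a+x$ with $a=\alpha^{1/4}$ and $x=\epsilon^{-1/2}$. Allow the rounds ten times this expected cost. By two applications of Markov's inequality, they finish within budget at an $\epsilon$-optimal vector with probability at least $0.8$.

If $\kappa^{1/4}\sqrt K\log\kappa\le K$, then $\kappa\le K^2$. The pair built from OLS is a $\kappa$-start, since $S/\kappa\preceq H\preceq S$ and
$$f(r^{\rm OLS})\le\|Y-X(r^{\rm OLS})\|_F^2\le\|Y-X(r^{\rm EO})\|_F^2\le\kappa f^* .$$
Thus (10) gives the stated bound.

Otherwise, Lemma 3 supplies a start with $\alpha=181d^{3/2}\le512K^2$ with probability at least $0.9$. The total number of calls is
$$3(K+1)+O\big(K^{7/8}\log(2K)+\sqrt{K/\epsilon}\big)=O\big(K+\sqrt{K/\epsilon}\big),$$
and the probability of success is at least $0.7$. $\square$

*Proof of Theorem 3.* Use Model C with $m=\lfloor1/(86400\epsilon)\rfloor\ge1600$. The objective is always in class $2$. Let $\zeta_k$ be the sum of the signs in group $k$. Then
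$$r^{\rm EO}=\frac\zeta{3m},\qquad f(r)-f^*=\tfrac34m\|r-r^{\rm EO}\|^2,\qquad f^*\le\tfrac34Km .$$
Success implies $\|3mr-\zeta\|^2\le9m^2K\epsilon\le Km/9600$.

A samplewise call depends on only one sign, which we reveal to the algorithm. After at most $N/2$ calls, at least $K/3$ groups retain $m/4$ or more unrevealed signs. These signs are conditionally independent and uniform.

A sum of $j$ such signs has atoms spaced two apart, each of mass at most $1/\sqrt j$. For each of these groups, therefore,
$$\Pr\big(|3mr_k-\zeta_k|\le\sqrt m/40\big)\le\left(\frac{\sqrt m}{40}+1\right)\frac2{\sqrt m}\le0.1 .$$
By Markov's inequality, with probability at least $0.8$ the error exceeds $\sqrt m/40$ in at least half of these groups. Then $\|3mr-\zeta\|^2>Km/9600$ and the algorithm fails. So more than $Km/2$ calls are needed. $\square$

*Proof of Theorem 4.* Write $x_k=C_k\phi$ and $y=C_0\phi$ with $\phi\sim\mathcal N(0,I)$, so that $\bar f(r)=\|C_0-\sum_kr_kC_k\|_W^2$. Let $\bar r$ be its minimizer.

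For (a), choose coordinates for $r$ in which the matrices $V_k=W^{1/2}C_k$, $1\le k\le K$, are orthonormal. Then $\bar f(r)-\bar f^*=\|r-\bar r\|^2$. The residual $R=W^{1/2}(C_0-\sum_k\bar r_kC_k)$ is orthogonal to every $V_k$ and satisfies $\|R\|_F^2=\bar f^*$.

For a unit vector $v$, the quantity $v^\top Hv/N$ is a convex combination of $\chi_N^2/N$ variables. By convexity it obeys their Chernoff bound, so it differs from one by more than $1/4$ with probability at most $2e^{-cN}$, for an absolute $c>0$. Take a union bound over a $1/4$-net of the sphere of size at most $9^K$. If $c_4$ is large enough, $\|H/N-I\|\le1/2$ with probability at least $0.99$.

Next, $r^{\rm EO}-\bar r=(H/N)^{-1}\omega$, where
$$\omega_k=\frac1N\sum_n\phi^{(n)\top}V_k^\top R\phi^{(n)} .$$
This vector has mean zero and $\mathrm E\|\omega\|^2\le2K\bar f^*/N$. Also, $\mathrm Ef^*\le\mathrm Ef(\bar r)=N\bar f^*$. By Markov's inequality, with probability at least $0.97$ we have all of
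$$H\succeq\frac N2I,\qquad\|r^{\rm EO}-\bar r\|^2\le800\frac KN\bar f^*,\qquad f^*\le100N\bar f^* .$$
In that event, any $(K/N)$-optimal $r$ satisfies $\|r-r^{\rm EO}\|^2\le200K\bar f^*/N$, and hence $\|r-\bar r\|^2\le2000K\bar f^*/N$. Theorem 2 gives the count of calls and an overall probability of success of at least $0.67$.

For (b), take any data set $(X_1,\ldots,X_K,Y)$ and set $C_k=X_k$ and $C_0=Y$. Then $\bar f=f$, and any number of samples from this distribution can be simulated without calls. Running the given algorithm on them yields an $\epsilon$-optimal vector for the data set with probability at least $2/3$. Its budget is therefore at least $q(K,\kappa,\epsilon)$. The final assertion follows from Theorem 1 with $\kappa=\infty$ and $\epsilon=c_4K/N$. $\square$
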